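# A SHORT PROOF OF LOCAL QUARTIC CONVERGENCE AT NONSINGULAR EIGENPAIRS OF GENERAL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Liu and Ni proposed a three-step method for tensor eigenvalues. They showed that it converges with order four at a solution with nonsingular Jacobian, provided that full quartic steps are eventually taken. In this paper, that theorem is proved in a few lines for any $C^4$ system of equations. The proof estimates the residual by one Taylor expansion. It needs no induction and no convergence rate for the Newton or Chebyshev step. The same estimate shows that full quartic steps are accepted near such a solution if the line search tries the unit step first. Global convergence is proved when some accumulation point has a nonsingular Jacobian, and an example shows that this assumption cannot be dropped.

**Key words:** *tensor eigenvalue, quartic convergence, residual, Chebyshev method*

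**Mathematics Subject Classification:** *15A18, 15A69, 65H10*

## 1 Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. For $x\in R^n$, write

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^{\mathrm T}(\mathcal Ax^{m-1}).$$

A real pair $(x,\lambda)$ with $x\ne0$ is an H-eigenpair if $(\mathcal Ax^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. It is a Z-eigenpair if $\mathcal Ax^{m-1}=\lambda x$ and $x^{\mathrm T}x=1$. These notions go back to Qi [11] and Lim [6].

Ng et al. [8] and Kolda and Mayo [5] developed power methods for nonnegative and for symmetric tensors, respectively. For the largest eigenvalue in the nonnegative case, Ni and Qi [9] obtained quadratic convergence with Newton's method, and Yang and Ni [15] gave a cubically convergent method. Yang, Liu and Ni [14] then added a third linear solve to Chebyshev's method. Their main result [14, Theorem 4.4] states that

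$$\|\omega_{k+1}-\omega^*\|=O(\|\omega_k-\omega^*\|^4) \tag{1.1}$$

if the iterates $\omega_k$ converge to a solution $\omega^*$ with nonsingular Jacobian and full quartic steps are eventually taken.

The proof in [14] compares each of the three solves with the exact correction $\omega^*-\omega_k$, and establishes the orders two, three and four in turn. Raising the order by repeated substitution is classical; see Traub [13]. For a related recursion of Halley type, Graça [4] obtained every order at a simple root of a scalar equation. Lloyd [7, Proposition 1] treated that recursion for systems, by an induction that starts from Newton's method and also expands along the exact correction.

Another approach is to estimate the residual at the new point. It appears in the semilocal theory of Chebyshev's method [2]. Steihaug and Suleiman [12] derived orders up to three from the residual of the quadratic Taylor model, and their work is the closest to ours in method.

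In this paper, we apply the residual idea to the cubic Taylor model. The residual of this model at the quartic step is exactly $N(c)-N(b)$, where $N$ is the nonlinear part of the model and $b,c$ are the last two solves. It is therefore enough to compare the solves with each other, which only requires subtracting their defining equations. This proves (1.1) under the hypotheses of [14] (Theorem 4.2).

The other results are supplements and are not used in that proof. Theorem 4.1 gives global convergence when an accumulation point has a nonsingular Jacobian. It replaces [14, Theorem 4.3], which is false as stated (Example 5.2). Corollary 4.4 removes the assumption of full quartic steps when the line search tries the unit step first.

## 2 Preliminaries

We first recall the system to be solved.

**Definition 2.1** (cf. [3])**.** Let $\mathcal A,\mathcal B$ be tensors of order $m$ and dimension $n$. A real pair $\omega=(x,\lambda)$ with $x\neq0$ is a generalized eigenpair if $\mathcal Ax^{m-1}=\lambda\mathcal Bx^{m-1}$.

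As in [14], the eigenpairs with $\mathcal Bx^m=1$ are sought as zeros of the polynomial map

$$F(\omega)=\begin{pmatrix}(\mathcal A-\lambda\mathcal B)x^{m-1}\\ \frac1m(1-\mathcal Bx^m)\end{pmatrix}. \tag{2.1}$$

Our proofs do not use this special form. From now on, $F:R^{n+1}\to R^{n+1}$ is any $C^4$ map and $\|\cdot\|$ is the Euclidean norm. A zero $\omega^*$ of $F$ is called *nonsingular* if $F'(\omega^*)$ is nonsingular. At a point $\omega$, put

$$G=F'(\omega),\qquad N(h)=\tfrac12F''(\omega)h^2+\tfrac16F^{(3)}(\omega)h^3 .$$

We need two facts from calculus. The first is Taylor's formula,

$$F(\omega+h)=F(\omega)+Gh+N(h)+O(\|h\|^4), \tag{2.2}$$

which holds uniformly for $\omega$ and $h$ in bounded sets. The second is that, at a nonsingular zero $\omega^*$,

$$\|F(z)\|=O(\|z-\omega^*\|)\quad\text{and}\quad\|z-\omega^*\|=O(\|F(z)\|)\qquad(z\to\omega^*). \tag{2.3}$$

Both bounds follow from $F(z)=F'(\omega^*)(z-\omega^*)+o(\|z-\omega^*\|)$.

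## 3 The Quartic Algorithm for Computing the Eigenvalues of Tensors

The method and the descent lemma in this section are due to Yang, Liu and Ni [14].

### 3.1 The quartic direction for a system of nonlinear equations

At a point $\omega$ where $G$ is nonsingular, the Newton direction $a$, the Chebyshev direction $b$ and the quartic direction $c$ are defined by

$$\begin{aligned}Ga&=-F(\omega),\\ Gb&=-F(\omega)-\tfrac12F''(\omega)a^2,\\ Gc&=-F(\omega)-N(b).\end{aligned} \tag{3.1}$$

Their values at $\omega_k$ are denoted by $a_k,b_k,c_k$.

**Remark 3.1.** The derivatives in (3.1) are exact, as in the convergence proof of [14]. In the explicit formulas [14, (3.8) and (3.9)] for the map (2.1), Leibniz's rule shows that the terms containing $y_{n+1}$ should have coefficients $2$ and $3$ instead of $1$ and $2$.

### 3.2 The algorithm with line search

Let $f=\frac12\|F\|^2$, and fix $\gamma\in(0,1)$. The search direction is $d=c$ if

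$$-F(\omega)^{\mathrm T}N(b)\le\gamma\|F(\omega)\|^2, \tag{3.2}$$

and $d=a$ otherwise.

**Lemma 3.2.** *If $G$ is nonsingular, then $\nabla f(\omega)^{\mathrm T}d\le-(1-\gamma)\|F(\omega)\|^2$.*

*Proof.* We have $\nabla f(\omega)^{\mathrm T}d=F(\omega)^{\mathrm T}Gd$. For $d=a$, this equals $-\|F(\omega)\|^2$. For $d=c$, it equals $-\|F(\omega)\|^2-F(\omega)^{\mathrm T}N(b)$, and (3.2) applies. □

**Algorithm 3.1** ([14])**.**

Step 0. Fix $\omega_0$, $\gamma\in(0,1)$ and $0<\sigma_1<\sigma_2<\frac12$. Put $k=0$.

Step 1. Stop if $F(\omega_k)=0$.

Step 2. Solve (3.1) at $\omega_k$, and select $d_k\in\{a_k,c_k\}$ by the test (3.2).

Step 3. Find $\alpha_k>0$ such that

$$\begin{aligned}f(\omega_k+\alpha_kd_k)&\le f(\omega_k)+\sigma_1\alpha_k\nabla f(\omega_k)^{\mathrm T}d_k,\\ |\nabla f(\omega_k+\alpha_kd_k)^{\mathrm T}d_k|&\le-\sigma_2\nabla f(\omega_k)^{\mathrm T}d_k.\end{aligned} \tag{3.3}$$

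Step 4. Put $\omega_{k+1}=\omega_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We have omitted the stopping tolerance, which only truncates the sequence. Whenever we speak of a sequence generated by the algorithm, it is infinite and each $F'(\omega_k)$ is nonsingular, as Step 2 requires.

## 4 Convergence Analysis

We treat global convergence first and then the rate, which is the main result. The two proofs are independent.

**Theorem 4.1.** *Let $\{\omega_k\}$ be generated by Algorithm 3.1, and suppose that it has an accumulation point $\omega^*$ with $F'(\omega^*)$ nonsingular. Then $F(\omega^*)=0$ and $\|F(\omega_k)\|\to0$.*

*Proof.* By Lemma 3.2 and (3.3), $f(\omega_k)$ decreases, so its limit is $f(\omega^*)$. Suppose that $\delta=2(1-\gamma)f(\omega^*)$ is positive. Then $-\nabla f(\omega_k)^{\mathrm T}d_k\ge\delta$ for all $k$, and (3.3) gives

$$\sigma_1\delta\alpha_k\le f(\omega_k)-f(\omega_{k+1}),\qquad (\nabla f(\omega_{k+1})-\nabla f(\omega_k))^{\mathrm T}d_k\ge(1-\sigma_2)\delta .$$

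The first inequality implies $\alpha_k\to0$. Along a subsequence with $\omega_k\to\omega^*$, the directions $d_k$ are bounded, because $a$ and $c$ are continuous near $\omega^*$. Hence $\omega_{k+1}\to\omega^*$ along the same subsequence, and the left side of the second inequality tends to zero. This is a contradiction. □

**Theorem 4.2.** *Let $\omega^*$ be a nonsingular zero of the $C^4$ map $F$, and let $c$ be given by (3.1). Then, as $\omega\to\omega^*$,*

$$\|F(\omega+c)\|=O(\|F(\omega)\|^4),\qquad\|\omega+c-\omega^*\|=O(\|\omega-\omega^*\|^4). \tag{4.1}$$

*In particular, if a sequence generated by Algorithm 3.1 converges to $\omega^*$, with $d_k=c_k$ and $\alpha_k=1$ for all large $k$, then*

$$\|\omega_{k+1}-\omega^*\|=O(\|\omega_k-\omega^*\|^4).$$

*Proof.* Put $r=\|F(\omega)\|$. Near $\omega^*$, the quantities $G^{-1}$, $F''(\omega)$ and $F^{(3)}(\omega)$ are bounded. Thus $a=O(r)$, and subtracting consecutive equations in (3.1) gives

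$$\begin{aligned}G(b-a)&=-\tfrac12F''(\omega)a^2=O(r^2),\\ G(c-b)&=-\tfrac12F''(\omega)[b-a,\,b+a]-\tfrac16F^{(3)}(\omega)b^3=O(r^3).\end{aligned}$$

So $b,c=O(r)$ and $c-b=O(r^3)$. Since $N$ has no linear term, $N'=O(r)$ on the segment from $b$ to $c$, and hence $N(c)-N(b)=O(r^4)$. Inserting $F(\omega)+Gc=-N(b)$ into (2.2), we get

$$F(\omega+c)=N(c)-N(b)+O(r^4)=O(r^4).$$

This is the first estimate in (4.1). The second follows from (2.3) at $z=\omega+c$ and at $z=\omega$. □

**Remark 4.3.** Theorem 4.2 contains [14, Theorem 4.4]. The proof there uses three Taylor expansions, four auxiliary estimates involving $\omega^*$, and a nine-term decomposition of the new error. Here $F$ is expanded once, and neither $\omega+a$ nor $\omega+b$ is compared with $\omega^*$. The lower-order cases required by an induction such as that in [7] therefore do not arise. In fact, the residual estimate does not use the existence of a zero. It needs only that $r$ is small, that $G^{-1}$ is bounded, and that the derivatives of $F$ up to order four are bounded near $\omega$.

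Since the line search also measures the residual, (4.1) shows directly that it accepts the full step.

**Corollary 4.4.** *In addition to the assumptions of Theorem 4.1, suppose that Step 3 takes $\alpha_k=1$ whenever this value satisfies (3.3). Then $\omega_k\to\omega^*$, we have $d_k=c_k$ and $\alpha_k=1$ for all large $k$, and (1.1) holds.*

*Proof.* By Theorem 4.1, $\omega^*$ is a nonsingular zero. Let $\omega\to\omega^*$ and $r=\|F(\omega)\|$. Since $F(\omega)^{\mathrm T}N(b)=O(r^3)$, the test (3.2) holds near $\omega^*$, and $\nabla f(\omega)^{\mathrm T}c=-r^2+O(r^3)$.

For the unit step along $c$, the left sides of (3.3) are $O(r^8)$ and $O(r^5)$ by (4.1). The right sides are $(\frac12-\sigma_1)r^2+O(r^3)$ and $\sigma_2r^2+O(r^3)$. Hence, in a small ball about $\omega^*$, the algorithm moves from $\omega$ to $\omega+c$. By (4.1), we may shrink the ball so that this move at least halves the distance to $\omega^*$. Some iterate enters the ball, and all the assertions follow. □

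## 5 Examples

The following examples, both of the form (2.1), show the limits of the two theorems.

**Example 5.1** (The order four cannot be improved)**.** Let $n=1$, $m=4$ and $\mathcal A=\mathcal B=(1)$. Then $F=((1-\lambda)x^3,\frac14(1-x^4))^{\mathrm T}$ has the nonsingular zero $(1,1)$. At $\omega=(x,1)$ with $x=1+t$ and $t$ small, the $\lambda$-components of the three directions vanish. Their $x$-components are

$$a=\frac{1-x^4}{4x^3},\qquad b=a-\frac{3a^2}{2x},\qquad c=a-\frac{3b^2}{2x}-\frac{b^3}{x^2}.$$

Thus $b=-t+O(t^2)$ and $c-b=-\frac72t^3+O(t^4)$, and

$$\tfrac14\bigl(1-(x+c)^4\bigr)=-\tfrac32x^2(c^2-b^2)-x(c^3-b^3)-\tfrac14c^4=-\tfrac{43}4t^4+O(t^5).$$

The new error is therefore $x+c-1=\frac{43}4t^4+O(t^5)$.

**Example 5.2** (A nonsingular zero does not ensure global convergence)**.** Theorem 4.3 of [14] asserts that $\liminf\|F(\omega_k)\|=0$ as soon as $F$ has a nonsingular zero. Let $n=3$, $m=4$ and $Sx=(-x_2,x_1,0)^{\mathrm T}$. Consider the Z-eigenvalue problem with $\mathcal Ax^3=\|x\|^2Sx$ and $\mathcal Bx^3=\|x\|^2x$, so that

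$$F(x,\lambda)=\begin{pmatrix}\|x\|^2(Sx-\lambda x)\\ \frac14(1-\|x\|^4)\end{pmatrix}.$$

Let $e_1,e_2,e_3$ be the coordinate vectors. The point $\omega^*=(e_3,0)$ is a zero, and we start from $\omega_0=(e_1,1)$. Both Jacobians are nonsingular, since

$$\begin{aligned}F'(\omega^*)(y,\mu)&=(-y_2,\ y_1,\ -\mu,\ -y_3)^{\mathrm T},\\ F'(\omega_0)(y,\mu)&=(-3y_1-y_2-\mu,\ 3y_1-y_2,\ -y_3,\ -y_1)^{\mathrm T}.\end{aligned}$$

Let $H\subset R^4$ be the subspace on which the third coordinate vanishes. Since $F(H)\subset H$, every derivative of $F$ at a point of $H$ maps vectors of $H$ into $H$. A nonsingular Jacobian at such a point maps $H$ onto $H$. By (3.1), all directions and all iterates therefore lie in $H$. On $H$,

$$\|F\|^2=(1+\lambda^2)\|x\|^6+\tfrac1{16}(1-\|x\|^4)^2\ge\left(\tfrac3{16}\right)^2,$$

as one sees from the cases $\|x\|^2\ge\frac12$ and $\|x\|^2<\frac12$.

It remains to check that the algorithm can run forever. For a $C^1$ function that is bounded below, a descent direction, and $0<\sigma_1<\sigma_2<1$, the step lengths satisfying (3.3) include an open interval [10, Lemma 3.1]. The polynomial $\alpha\mapsto\det F'(\omega_k+\alpha d_k)$ is nonzero at $0$, so it has finitely many zeros. We can thus choose each $\alpha_k$ so that $F'(\omega_{k+1})$ is nonsingular. The resulting infinite sequence satisfies $\|F(\omega_k)\|\ge\frac3{16}$ for all $k$.
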